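# Limits of the Bias-Variance Trade-off in Disturbance Observers under a Variance Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter-based disturbance observer (KF-DOB) trades variance against bias after a step, and nonlinear observers have been proposed to relax this trade-off. This paper asks how much any observer can gain if its steady-state variance must stay below a ceiling for every disturbance. We consider time-invariant linear Gaussian plants with a scalar disturbance, under standard detectability and stabilizability conditions. For every ceiling, the least normalized integrated squared bias for large steps is the value of an explicit convex program, and finite-memory observers approach it. As the ceiling tends to zero, no observer improves on KF-DOB by a factor of $2e/\pi\approx1.73$ at any step height, provided the plant has no noise-free undamped oscillation. This constant is sharp over such plants. If process noise excites every unit-circle mode, the bound falls below $7/6$, and the best gain for large steps tends to a plant-independent constant of at least $18/17$. For large ceilings, an example shows that the gain can be infinite.

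## 1. Introduction

Disturbance estimates are used for compensation in drives, robots and many other control systems (Chen et al., 2016). Since the estimate is sent to an actuator, it should follow a change of load quickly and contain little noise.

Two linear estimators are standard when the measurements are stochastic. Simultaneous input and state estimation (SISE) is unbiased for all disturbances (Kitanidis, 1987; Gillijns and De Moor, 2007). Bitmead et al. (2019) derived it as a limit of Kalman filters, and Abooshahab et al. (2020) showed that its stability is decided by the plant zeros. KF-DOB instead models the disturbance as a random walk with increment variance $D$. Li et al. (2024) studied how $D$ trades bias against variance. They proposed two nonlinear remedies, based on multi-kernel correntropy (MKCKF-DOB) and on interacting multiple models (IMMKF-DOB). In their simulations, both have a dispersion similar to that of KF-DOB and a much smaller step bias.

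The earlier results known to us do not determine how far such an improvement can go. Benedict and Bordner (1962) balanced noise against squared transient error for linear trackers. Nonlinear filters can have a much smaller *average* error when jumps are rare (Yao, 1985), but an average allows a large variance near each jump. Low (1995) found the exact bias-variance trade-off for linear functionals on convex parameter sets, and Derumigny and Schmidt-Hieber (2023) gave lower bounds for general estimators. Steps with unknown onset form a nonconvex set. For finite unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2018) bound the minimax risk rather than the bias at a given variance.

This paper compares all causal observers at equal worst-case variance. The reason for a possible gain is simple. An observer that responds quickly to every single step must also be sensitive to the difference of two steps. A linear observer must be sensitive to every combination of steps. We show that, for large steps, the two-step constraints are the only ones. For the scalar-disturbance plants of Section 2, the contributions are as follows.

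- We determine the exact large-step frontier at every variance level in **Theorem 1**. It is approached by **Algorithm 1**, as shown in **Theorem 4**.
- In the small-variance limit, and without noise-free undamped oscillations, we prove in **Theorem 2** that the supremum over plants of the gain over KF-DOB is $2e/\pi$. If process noise excites all unit-circle modes, the best gain lies between $18/17$ and $7/6$ by **Theorem 3**.
- Under the rank condition of SISE, we find in **Corollary 2** the variance threshold for a bias that is bounded over all heights of well-separated steps. It is finite even when SISE diverges.

Section 2 gives preliminaries and Section 3 gives the limits. Section 4 constructs the observer, Section 5 presents examples, and Section 6 concludes. Proofs are collected in Section 7.

*Notations:* $|\cdot|$ is the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^2$ norm and inner product of sequences, with finite sequences padded by zeros. We write $x_+=\max(x,0)$, and $x\sim y$ if $x/y\to1$. The space $\mathbb H^2$ consists of power series with square-summable coefficients.

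## 2. Preliminaries

We first whiten the measurements, then describe KF-DOB, and finally state the problem.

### 2.1 Innovation Form of the Plant

Consider
$$x_k=Fx_{k-1}+Gd_{k-1}+w_k,\qquad y_k=Hx_k+v_k,\tag{1}$$
where $y_k\in\mathbb R^{n_y}$ and the noises are independent with laws $\mathcal N(0,Q)$ and $\mathcal N(0,R)$. The disturbance is an unknown deterministic scalar sequence with $d_{-1}=0$. A white component of the disturbance, as in Li et al. (2024), can be absorbed into $Q$.

**Assumption 1.** $R\succ0$, the pair $(F,[G\ \ Q^{1/2}])$ is stabilizable, and the augmented pair $\left(\begin{bmatrix}1&0\\G&F\end{bmatrix},[0\ \ H]\right)$ is detectable.

These are the usual conditions for convergence of KF-DOB, and they are in force throughout. They imply that $(F,H)$ is detectable. Hence the Riccati equation
$$P=FPF^T+Q-KSK^T,\qquad S=HPH^T+R,\qquad K=FPH^TS^{-1}$$
has a unique solution $P\succeq0$ for which $\bar F=F-KH$ has spectral radius at most one (de Souza et al., 1986).

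To study the steady state, we let $x_1$ have law $\mathcal N(Gd_0,P)$. Define
$$\bar x_1=0,\qquad \bar x_{k+1}=\bar F\bar x_k+Ky_k,\qquad \nu_k=S^{-1/2}(y_k-H\bar x_k).$$
The map $y\mapsto\nu$ is linear, time-invariant and causally invertible. When $d=0$, $\nu$ is standard white Gaussian noise. Put
$$g_n=S^{-1/2}H\sum_{i=0}^{n-1}\bar F^iG,\qquad s_n=(g_n,g_{n-1},\dots,g_1,0,\dots),$$
with $g_n=0$ for $n\le0$. Thus $s_n$ is the signature of a unit step of age $n$, and its $j$th block is $g_{n-j}$ for $j\ge0$. By linearity,
$$(\nu_k,\dots,\nu_1)=\sum_{n=1}^k(d_{k-n}-d_{k-n-1})\,s_n+\xi,\tag{2}$$
where $\xi$ is a standard Gaussian vector. The whitened plant is
$$\mathcal G(\lambda)=(1-\lambda)\sum_{n\ge1}g_n\lambda^{n-1}=S^{-1/2}H(I-\lambda\bar F)^{-1}G.$$

Call a mode of $F$ *noise-free* if it is uncontrollable from $Q^{1/2}$. The next condition is used only where stated.

**Assumption 2.** $F$ has no noise-free mode on the unit circle, except possibly at $1$.

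**Lemma 1.**

(a) There are an integer $r\ge0$ and a vector $c\ne0$ such that $(1-\lambda)^r\mathcal G(\lambda)\to c$ as $\lambda\to1$.

(b) Under Assumption 2, $g_n$ is a polynomial in $n$ with leading term $c\,n^r/r!$, plus an exponentially decaying term. If no unit-circle mode is noise-free, then $r=0$.

(c) Let $n_0$ be the first index with $g_{n_0}\ne0$. There is $C_0<\infty$ such that
$$|a|+|b|\le C_0\|as_n+bs_m\|\qquad(n_0\le n<m,\ \ a,b\in\mathbb R).$$

See Appendix 7.1 for the proof. We write
$$J=|c|^2,\qquad q=2r+1,\qquad \sigma=(q+1)\sin\frac{\pi}{q+1}.$$

### 2.2 Kalman Filter-Based Disturbance Observer

Let $\hat d_k$ denote an estimate of $d_{k-1}$, the latest value that enters $x_k$. A linear observer $\hat d_k=\sum_{j<k}h_j^T\nu_{k-j}$ has limiting variance $\|h\|^2$, whatever the disturbance. Its integrated squared bias after a unit step is
$$B(h)=\sum_{n\ge1}(1-\langle h,s_n\rangle)^2.$$
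KF-DOB is the steady-state Kalman filter for (1) when $d$ is modeled as a random walk with increment variance $D>0$. Denote its variance and integrated squared bias by $V_D$ and $B_D$.

**Lemma 2.**

(a) KF-DOB is the unique minimizer of $\|h\|^2+DB(h)$.

(b) For $0<\rho<1$, one has $(1-\rho)\sqrt{B_D}+|\mathcal G(\rho)|\sqrt{V_D}\ge\sqrt{1-\rho^2}$.

(c) As $D\to0$, one has $V_D\to0$ and
$$B_D\le(1+o(1))\,\frac q\sigma\,(\sigma JV_D)^{-1/q}.\tag{3}$$
Asymptotic equality holds if $n_y=1$ or $r=0$. In particular, $B_D\sim1/(4JV_D)$ when $r=0$.

This is a classical Wiener–Hopf computation. It is given in Appendix 7.2 because the constants are needed.

### 2.3 Problem Description

An *observer* $f$ is any sequence of measurable maps $\hat d_k=f_k(y_1,\dots,y_k)$. This includes MKCKF-DOB, IMMKF-DOB and any rule for adapting their parameters. Its worst-case steady-state variance is
$$\mathcal V(f)=\limsup_{k\to\infty}\ \sup_d\ \operatorname{Var}_d(\hat d_k).$$
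Let $\mathbb E_{\alpha,\tau}$ denote expectation under the step $d_k=\alpha\mathbf 1\{k\ge\tau\}$. The normalized integrated squared bias at height $a>0$ is
$$B(f,a)=\limsup_{\tau\to\infty}\ \max_{\alpha=\pm a}\ \sum_{n\ge1}\Big(1-\frac{\mathbb E_{\alpha,\tau}\hat d_{\tau+n}}{\alpha}\Big)^2.$$
For KF-DOB these quantities equal $V_D$ and $B_D$. We study two frontiers:
$$B^\star(V)=\inf_{\mathcal V(f)\le V}\ \limsup_{a\to\infty}B(f,a),\qquad B^\circ(V)=\inf_{\mathcal V(f)\le V}\ \inf_{a>0}B(f,a).$$
The first concerns one observer for all large steps. The second allows an observer to be tuned to the single most favorable height. Clearly $B^\circ(V_D)\le B^\star(V_D)\le B_D$. We bound the gain over KF-DOB from above using $B^\circ$, and from below using $B^\star$.

## 3. Bias-Variance Trade-off for Arbitrary Observers

We first identify the frontier and then compare it with KF-DOB.

### 3.1 The Exact Frontier

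**Lemma 3.** If $\mathcal V(f)\le V$, there are odd functions $u_n:\mathbb R\to\mathbb R$ such that, for all $n,m\ge1$ and $a,b\in\mathbb R$,
$$|u_n(a)+u_m(b)|\le\sqrt V\,\|as_n+bs_m\|,\tag{4}$$
and $B(f,a)\ge\sum_n(1-u_n(a)/a)^2$ for every $a>0$.

The proof, in Appendix 7.3, starts from a known fact: in a Gaussian shift model, a variance bound makes the mean of an estimator Lipschitz (Low, 1995; Derumigny and Schmidt-Hieber, 2023).

Let $\mathcal K(V)$ be the convex set of real sequences $\gamma$ satisfying
$$|a\gamma_n+b\gamma_m|\le\sqrt V\,\|as_n+bs_m\|\qquad(n,m\ge1,\ \ a,b\in\mathbb R),\tag{5}$$
and put
$$\beta(V)=\inf_{\gamma\in\mathcal K(V)}\sum_{n\ge1}(1-\gamma_n)^2.$$

**Theorem 1.** Under Assumption 1, the following hold for all $V>0$ and $D>0$.

(a) *Large steps:* $B^\star(V)=\beta(V)<\infty$.

(b) *Any height:* $B^\circ(V)\ge\sum_n\big(1-\sqrt V\|s_n\|\big)_+^2$.

(c) *Small steps:* if $\mathcal V(f)\le V_D$, then $\liminf_{a\to0}B(f,a)\ge B_D$.

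See Appendix 7.4 for the proof.

**Remark 1.** By (c), KF-DOB is exactly optimal among all observers for the criterion $\sup_aB(f,a)$. Any gain must therefore vanish as the step height tends to zero.

### 3.2 Limits of Improvement over KF-DOB

**Theorem 2.** Under Assumptions 1 and 2,
$$\limsup_{D\to0}\frac{B_D}{B^\circ(V_D)}\le\Gamma_r:=\frac{(q+1)(q+2)}{q\sigma}\big(q\sigma\,r!^2\big)^{-1/q}<\frac{2e}{\pi}.$$
Conversely, for every $\varepsilon>0$ there is a plant satisfying both assumptions for which
$$\liminf_{D\to0}\frac{B_D}{B^\star(V_D)}>\frac{2e}\pi-\varepsilon.$$

The proof is in Appendix 7.5. The nearly extremal plants are long chains of noise-free integrators.

Much less can be gained when process noise is present. Define
$$\beta_*=\inf\left\{\int_0^\infty(1-\phi)^2\,dt:\ \ \frac{\phi(t)^2}{t}+\frac{(\phi(u)-\phi(t))^2}{u-t}\le1\ \text{ for all }0<t<u\right\}.\tag{6}$$

**Theorem 3.** Let Assumption 1 hold, and suppose that no unit-circle mode of $F$ is noise-free. This is the case if $Q\succ0$ or if $F$ is stable. Then
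$$\frac{18}{17}\ \le\ \frac1{4\beta_*}\ =\ \lim_{D\to0}\frac{B_D}{B^\star(V_D)}\ \le\ \limsup_{D\to0}\frac{B_D}{B^\circ(V_D)}\ <\ \frac76.$$
More precisely, $\liminf_{V\to0}JV\,B^\circ(V)>0.2149$.

The proof is in Appendix 7.6. Since $0.2149\cdot\frac76>\frac14$ and $B_D\sim1/(4JV_D)$, we obtain the price of any remedy.

**Corollary 1.** Under the conditions of Theorem 3, fix $M\ge1$. For all sufficiently small $D$, every observer with $B(f,a)\le B_D/M$ at some height $a$ has $\mathcal V(f)>\frac67MV_D$.

**Remark 2.** Corollary 1 does not contradict the simulations of Li et al. (2024), which measure dispersion along particular disturbances. It says that, for small $D$, a large reduction of bias forces a nearly proportional increase of variance under some disturbance. That disturbance need not be unusual. At height $a$, the proof uses the ceiling only for disturbances with at most two jumps and magnitude at most $a$.

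## 4. A Remedy That Reaches the Frontier

We now construct observers that approach $\beta(V)$ and compare them with SISE.

### 4.1 Lipschitz Extension-Based Disturbance Observer

Set
$$\mathcal A=\begin{bmatrix}1&0\\G&\bar F\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}1\\G\end{bmatrix},\qquad \mathcal C=[0\ \ S^{-1/2}H],\qquad \ell=[1\ \ 0].$$
Then
$$g_n=\mathcal C\mathcal A^{n-1}\mathcal B,\qquad \ell\mathcal A=\ell,\qquad \ell\mathcal B=1.\tag{7}$$
For a window length $W$, let $O_Wz=(\mathcal C\mathcal A^{W-1}z,\dots,\mathcal Cz)$ and $Y_k=(\nu_k,\dots,\nu_{k-W+1})$.

Suppose that the only jump of age at most $W$ has age $n$ and height $a$. Collecting the older jumps in (2) into a vector $z$ gives
$$\mathbb EY_k=O_Wz+as_n,\qquad d_{k-1}=\ell z+a.\tag{8}$$
The next lemma shows that a long window makes knowledge of $z$ unnecessary.

**Lemma 4.** Let $V'<V$, and let $\gamma\in\mathcal K(V')$ satisfy $\gamma_n=1$ for all large $n$. For all sufficiently large $W$,
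$$|\ell z+a\gamma_n+b\gamma_m|\le\sqrt V\,\|O_Wz+as_n+bs_m\|\tag{9}$$
for all $z,a,b$ and all $n,m\le W$.

See Appendix 7.7 for the proof. By (9), the map $O_Wz+as_n\mapsto\ell z+a\gamma_n$ is a well-defined linear functional of norm at most $\sqrt V$ on the subspace $\Sigma_n=\operatorname{range}O_W+\mathbb Rs_n$. Let $p_n\in\Sigma_n$ be the vector representing it.

> **Algorithm 1. Lipschitz extension-based disturbance observer**
>
> **Step 1: Initialization.** Choose $\gamma$ and $W$ satisfying (9). For $n\le W$, compute $p_n$ and $\kappa_n=\sqrt{V-\|p_n\|^2}$. Set $\hat d_k=0$ for $k<W$.
>
> **Step 2: Filtering.** At time $k\ge W$, compute for each $n\le W$
> $$U_n^\pm=\langle p_n,Y_k\rangle\pm\kappa_n\operatorname{dist}(Y_k,\Sigma_n).$$
>
> **Step 3: Output.** Return $\hat d_k=\frac12\big(\min_nU_n^++\max_nU_n^-\big)$.

**Theorem 4.** Let Assumption 1 hold and let $V>0$. For $k\ge W$, Algorithm 1 has the following properties.

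(a) Its variance is at most $V$ for every disturbance.

(b) It is unbiased if no jump has age at most $W$, whatever the earlier disturbance.

(c) If exactly one jump has age $n\le W$, and its height is $a$, then
$$\big|\mathbb E\hat d_k-d_{k-1}+a(1-\gamma_n)\big|\le\sqrt{Vn_yW}.$$

Moreover, for every $\varepsilon>0$, the parameters can be chosen so that $\sum_n(1-\gamma_n)^2\le\beta(V)+\varepsilon$.

The proof is in Appendix 7.8.

**Remark 3.** A bank of filters indexed by jump time goes back to Willsky and Jones (1976). Steps 2 and 3 evaluate the mean of the two extremal Lipschitz extensions of McShane (1934). Such extensions have also been used to limit sensitivity in differential privacy (Kasiviswanathan et al., 2013).

### 4.2 Connection with SISE

Suppose $HG\ne0$, which is the rank condition of SISE. Then $n_0=1$, and Lemma 1(c) gives
$$V_{\rm pair}:=\sup_{n<m,\ (a,b)\ne0}\frac{(a+b)^2}{\|as_n+bs_m\|^2}\le C_0^2.$$
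The constant sequence $\gamma\equiv1$ belongs to $\mathcal K(V)$ exactly when $V\ge V_{\rm pair}$. Since $\mathcal K(V)$ is closed under pointwise limits, $\beta(V)>0$ for $V<V_{\rm pair}$. Theorem 1(a), Lemma 4 and Theorem 4 now give the following.

**Corollary 2.** Let Assumption 1 hold and let $HG\ne0$. If $V>V_{\rm pair}$, there are $W$ and an observer with variance at most $V$ for every disturbance whose bias is at most $\sqrt{Vn_yW}$ in magnitude. This bias bound holds at all times $k\ge W$, for all disturbances whose jumps are at least $W$ samples apart, whatever their heights. If $V<V_{\rm pair}$, every observer with $\mathcal V(f)\le V$ has $\limsup_{a\to\infty}B(f,a)>0$.

For $V<V_{\rm pair}$, the bias cannot be bounded uniformly over step heights either. Such a bound would give $u_n(a)/a\to1$ for the functions constructed in Appendix 7.3, and (4) would force $V\ge V_{\rm pair}$.

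## 5. Examples

The three examples below are analytic and do not rely on simulation.

### 5.1 Manipulator Example

The one-degree-of-freedom manipulator of Li et al. (2024) has $Q\succ0$ and an observable augmented pair, so Theorem 3 applies. For small $D$, no observer with the worst-case variance of KF-DOB removes as much as one seventh of its integrated squared bias. A tenfold reduction of that bias requires more than $8.5$ times the worst-case variance.

### 5.2 Non-Minimum-Phase Example

Let $y_k=d_{k-1}+\theta d_{k-2}+v_k$, with $Q=0$, $R=1$ and $\theta\ne-1$. Then $\mathcal G(\lambda)=1+\theta\lambda$. For $n<m$, two entries of $as_n+bs_m$ are $b$ and $a+b+\theta b$. They are the only entries when $(n,m)=(1,2)$. The Cauchy–Schwarz inequality therefore gives $V_{\rm pair}=1+\theta^2$.

SISE is the recursion $\hat d_k=y_k-\theta\hat d_{k-1}$. Its variance tends to $1/(1-\theta^2)$ if $|\theta|<1$ and diverges otherwise. For $\theta<-1$, Lemma 2(b) with $\rho=1/|\theta|$ gives
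$$B_D\ge\frac{|\theta|+1}{|\theta|-1}\qquad\text{for every }D.$$
At $\theta=-1.01$, every KF-DOB has $B_D\ge201$, whereas $B^\star(2.03)=0$. The restriction to small variances in Theorems 2 and 3 is therefore necessary.

### 5.3 Undamped Oscillator Example

Take $Q=0$, $R=I$, $\delta>0$, and a minimal realization of the step response
$$g_n=\big(\delta,\ \cos\tfrac{2\pi n}3,\ \sin\tfrac{2\pi n}3\big)^T.$$
Assumption 1 holds with $r=0$ and $J=\delta^2$, but Assumption 2 fails. Since $a^2-ab+b^2\ge(a+b)^2/4$, the last two outputs give
$$\|as_n+bs_m\|^2\ge\tfrac14\big[(a+b)^2n+b^2(m-n)\big]\qquad(n<m).$$

The increments of $\gamma_n=\min(1,n/M)$ have squared norm $1/M$. By Cauchy–Schwarz, $\gamma\in\mathcal K(4/M)$, so $\beta(V)\le\lceil4/V\rceil/3$. Lemma 2(c) yields
$$\liminf_{D\to0}\frac{B_D}{B^\star(V_D)}\ge\frac3{16\delta^2}.$$
This is unbounded as $\delta\to0$, so Assumption 2 cannot be dropped from Theorem 2.

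## 6. Conclusion

For a scalar disturbance, the large-step frontier under a variance ceiling is determined by pairs of steps. For small ceilings, KF-DOB is within the sharp factor $2e/\pi$ of every observer if the plant has no noise-free undamped oscillation. It is within $7/6$ if process noise excites all unit-circle modes. For large ceilings, a nonlinear observer can be unboundedly better. We have bracketed the constant $\beta_*$ but have not evaluated it, and our proof gives no explicit bound on the window $W$. These two points and the case of vector disturbances remain open.

## 7. Appendix

### 7.1 Proof of Lemma 1

The pair $(\mathcal A,\mathcal C)$ differs from the augmented pair by output injection and output scaling, so it is detectable. If $z$ is unobservable, then $\ell z=\ell\mathcal A^jz\to0$, so $\ell z=0$. We may therefore factor out the unobservable subspace. Here and in Appendix 7.7, we take $(\mathcal A,\mathcal C)$ to be observable. Relations (7) still hold, and $\mathcal A$ has spectral radius at most one.

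(a) The function $Z(\lambda)=(I-\lambda\mathcal A)^{-1}\mathcal B$ has a pole at $1$, because $\ell Z=1/(1-\lambda)$. Its leading Laurent coefficient is an eigenvector of $\mathcal A$, which $\mathcal C$ does not annihilate. Since $\mathcal G=(1-\lambda)\mathcal CZ$, the claim follows.

(b) The Riccati equation can be written as $P=\bar FP\bar F^T+Q+KRK^T$. Suppose $v^*\bar F=zv^*$ with $v\ne0$ and $|z|=1$. Then $v^*Q=0$ and $v^*K=0$, so $z$ is a noise-free mode of $F$. Under Assumption 2, the only possible pole of $\mathcal G$ in the closed unit disc is therefore $1$, and partial fractions give the claim. If no unit-circle mode is noise-free, then $\bar F$ is stable and $r=0$.

(c) Write $\det(I-\lambda\mathcal A)=\sum_i\chi_i\lambda^i$, where $\chi_0=1$. The product of this determinant with $\mathcal CZ$ is a polynomial. Hence $\psi_n=\sum_i\chi_ig_{n-i}$ has finite support. It vanishes for $n<n_0$, and $\psi_{n_0}=g_{n_0}$.

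For $X=as_n+bs_m$ and $j\ge0$,
$$|a\psi_{n-j}+b\psi_{m-j}|=\Big|\sum_i\chi_iX_{j+i}\Big|\le\|\chi\|\,\|X\|.$$
Taking $j=m-n_0$ bounds $|b|$ by a fixed multiple of $\|X\|$. Taking $j=n-n_0$ then bounds $|a|$, since $\psi$ is bounded. ∎

### 7.2 Proof of Lemma 2

(a) Let $d$ be a Gaussian random walk with increment variance $D$. By (2), the observer $h$ has mean-square error
$$\sum_{j<k}|h_j|^2+D\sum_{n\le k}(1-\langle h,s_n\rangle)^2$$
at time $k$. The augmented model is stabilizable and detectable. Hence the optimal time-varying Kalman filter and the steady-state filter have the same finite limiting error (Anderson and Moore, 1979). The steady-state filter, started at zero, is a convolution in $\nu$. It therefore minimizes $\|h\|^2+DB(h)$, and strict convexity gives uniqueness.

(b) Put $\mathcal H=\sum_jh_j\lambda^j$ and $\mathcal E=\sum_n(1-\langle h,s_n\rangle)\lambda^{n-1}$. Then
$$(1-\lambda)\mathcal E+\mathcal H^T\mathcal G=1.\tag{10}$$
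Evaluate at $\rho$, using $|\mathcal E(\rho)|^2\le B(h)/(1-\rho^2)$ and $|\mathcal H(\rho)|^2\le\|h\|^2/(1-\rho^2)$.

(c) *A comparison filter.* Write $c^T\mathcal G/|c|=N/A$ with coprime real polynomials, so that $N(1)\ne0$. By spectral factorization there is a real polynomial $\Delta$, without zeros in the closed disc, such that
$$|\Delta|^2=|1-\lambda|^2|A|^2+D|N|^2\quad(|\lambda|=1),\qquad \Delta(1)=\sqrt DN(1).$$
Consider $\mathcal H=(c/|c|)\sqrt DA/\Delta$, with variance $\tilde V$ and integrated squared bias $\tilde B$. Let $\mathcal T=\mathcal H^T\mathcal G=\sqrt DN/\Delta$. Write $\mathsf M$ for the mean over $\lambda=e^{i\omega}$, $|\omega|\le\pi$. Then
$$\frac{\tilde V}D=\mathsf M\,\frac{1-|\mathcal T|^2}{|1-\lambda|^2}=\mathsf M\,\frac1{|1-\lambda|^2+D|N/A|^2}.\tag{11}$$

If $\psi$ has real coefficients and is analytic near the closed disc, then
$$\mathsf M\,\frac{2\operatorname{Re}(\psi(1)-\psi)}{|1-\lambda|^2}=\psi'(1),$$
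as one checks on monomials. Since $|1-\mathcal T|^2=2\operatorname{Re}(1-\mathcal T)-(1-|\mathcal T|^2)$, this gives
$$\tilde B+\tilde V/D=\mathcal T'(1)=\frac{N'(1)}{N(1)}-\frac{\Delta'(1)}{\Delta(1)}.$$
Applying the same identity to $\log(\Delta/\Delta(1))$ yields
$$\tilde B+\frac{\tilde V}D=C_1+\mathsf M\,\frac{\log\big(1+|1-\lambda|^2|A/N|^2/D\big)}{|1-\lambda|^2},\tag{12}$$
where $C_1$ is finite and independent of $D$.

Put $\omega_0=(DJ)^{1/(q+1)}$. Outside any fixed neighborhood of $\omega=0$, the contributions to (11) and (12) are $O(\log(1/D))=o(1/\omega_0)$. Near zero, $|1-\lambda|^2\sim\omega^2$ and $|N/A|^2\sim J\omega^{-2r}$. Substitute $\omega=\omega_0x$ and use
$$\int_0^\infty\frac{x^{q-1}}{1+x^{q+1}}\,dx=\frac\pi\sigma,\qquad\int_0^\infty\frac{\log(1+x^{q+1})}{x^2}\,dx=\frac{(q+1)\pi}\sigma.$$
We obtain $\tilde V\sim\omega_0^q/(\sigma J)$ and
$$\tilde B\sim\frac q{\sigma\omega_0}\sim\frac q\sigma(\sigma J\tilde V)^{-1/q}.$$

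By (a), $0<V_D\le\tilde V+D\tilde B\to0$. The function $\tilde V$ is positive and continuous in $D$, so there is $D'\to0$ with $\tilde V(D')=V_D$. Part (a) gives $B_D\le\tilde B(D')$, which proves (3).

*Equality.* For $r=0$, use (b) with $\rho=1-2JV_D$.

For $n_y=1$, take $c>0$ without loss of generality. We show that the comparison filter is KF-DOB. By (10), any other filter of finite cost differs from it by $\delta\mathcal H,\delta\mathcal E\in\mathbb H^2$ with $(1-\lambda)A\,\delta\mathcal E+N\,\delta\mathcal H=0$. The polynomials $(1-\lambda)A$ and $N$ are coprime. Bézout's identity therefore gives $\varphi\in\mathbb H^2$ with $\delta\mathcal E=N\varphi$ and $\delta\mathcal H=-(1-\lambda)A\varphi$. On the unit circle,
$$\overline{\mathcal H}\,\delta\mathcal H+D\,\overline{\mathcal E}\,\delta\mathcal E=\frac{DN-\sqrt D\Delta}{1-\bar\lambda}\,\varphi=\sqrt D\,\lambda\,\Delta\,\mathcal E\,\varphi.$$
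The last function has mean zero. This is the first-order condition for the convex problem in (a). ∎

### 7.3 Proof of Lemma 3

Fix $L>\sqrt V$ and take $k$ so large that $\sup_d\operatorname{Var}_d(\hat d_k)\le L^2$. For $\mu\in\operatorname{span}(s_1,\dots,s_k)$, let $M_k(\mu)$ be the mean of $\hat d_k$ when the vector (2) has mean $\mu$. Every such $\mu$ arises from some disturbance.

The difference $M_k(\mu')-M_k(\mu)$ is the covariance, under $\mu$, of $\hat d_k$ with the likelihood ratio. Hence
$$|M_k(\mu')-M_k(\mu)|\le L\big(e^{\|\mu'-\mu\|^2}-1\big)^{1/2}.$$
Subdividing the segment from $\mu$ to $\mu'$ shows that $M_k$ is $L$-Lipschitz.

Put $u_n^k(a)=\frac12[M_k(as_n)-M_k(-as_n)]$. Comparing $as_n$ with $-bs_m$, and $bs_m$ with $-as_n$, gives
$$|u_n^k(a)+u_m^k(b)|\le L\|as_n+bs_m\|.$$
Let LIM be a Banach limit in $k$, that is, a positive shift-invariant linear extension of the limit to bounded sequences. Finitely many initial terms do not affect it. Define $u_n(a)=\operatorname{LIM}u_n^k(a)$. Since $L>\sqrt V$ was arbitrary, (4) follows.

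The number $1-u_n^{\tau+n}(a)/a$ is the average of the normalized biases at heights $a$ and $-a$. By convexity and shift invariance, for every $n_1$,
$$\sum_{n\le n_1}\Big(1-\frac{u_n(a)}a\Big)^2\le\operatorname*{LIM}_\tau\sum_{n\le n_1}\Big(1-\frac{u_n^{\tau+n}(a)}a\Big)^2\le B(f,a).$$
Let $n_1\to\infty$. ∎

### 7.4 Proof of Theorem 1

(b) Taking $b=0$ in (4) gives $|u_n(a)/a|\le\sqrt V\|s_n\|$. Apply Lemma 3.

(a) Let $\mathcal V(f)\le V$, and average over heights:
$$\gamma_n^X=\frac1X\int_X^{2X}e^{-x}u_n(e^x)\,dx.$$
The integrand is bounded and $u_n$ is odd. A translation of $x$ therefore gives, for each fixed $a$ and $n$,
$$\frac1X\int_X^{2X}e^{-x}u_n(ae^x)\,dx=a\gamma_n^X+O(1/X).$$
Choose $X\to\infty$ along a sequence on which every $\gamma_n^X$ converges, and call the limit $\gamma_n$. Apply (4) at $(ae^x,be^x)$, divide by $e^x$ and average. This shows that $\gamma\in\mathcal K(V)$.

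Jensen's inequality gives $\sum_n(1-\gamma_n^X)^2\le\sup_{a\ge e^X}B(f,a)$. By Fatou's lemma, $\beta(V)\le\limsup_{a\to\infty}B(f,a)$.

Conversely, the observer of Theorem 4 satisfies
$$\sqrt{B(f,a)}\le\sqrt{\beta(V)+\varepsilon}+W\sqrt{Vn_y}/a.$$
Hence $B^\star(V)=\beta(V)$. Finiteness of $\beta$ is shown in Appendix 7.8, which does not use Theorem 1.

(c) Under $d=0$, let $h^k=\mathbb E[\hat d_k\,\xi]$. Bessel's inequality gives $\|h^k\|^2\le\operatorname{Var}_0(\hat d_k)$. Let $L>\sqrt{V_D}$. Subtracting the linear term from the likelihood ratio in Appendix 7.3 gives, for large $k$,
$$|u_n^k(a)-a\langle h^k,s_n\rangle|\le L\big(e^{a^2\|s_n\|^2}-1-a^2\|s_n\|^2\big)^{1/2}=O(a^2).$$
Let $h$ be the coordinatewise Banach limit of $h^k$. Then $\|h\|^2\le V_D$, and $u_n(a)/a\to\langle h,s_n\rangle$ as $a\to0$. Fatou's lemma and Lemma 2(a) yield $\liminf_{a\to0}B(f,a)\ge B(h)\ge B_D$. ∎

### 7.5 Proof of Theorem 2

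*The bound $\Gamma_r$.* By Lemma 1(b), $\|s_n\|^2\sim Jn^q/(q\,r!^2)$. As $V\to0$, the sum in Theorem 1(b) is therefore asymptotic to
$$\Big(\frac{q\,r!^2}{JV}\Big)^{1/q}\int_0^1(1-x^{q/2})^2dx=\frac{q^2}{(q+1)(q+2)}\Big(\frac{q\,r!^2}{JV}\Big)^{1/q}.$$
Dividing (3) by this expression gives $\Gamma_r$.

*The inequality $\Gamma_r<2e/\pi$.* First, $\Gamma_0=3/2$. Now let $q\ge3$. By concavity, $\log r!\ge\int_{1/2}^{r+1/2}\log x\,dx$, that is, $r!^2\ge2e\,(q/(2e))^q$. Hence
$$\Big(\frac{\pi\Gamma_r}{2e}\Big)^q\le\frac{(1+1/q)^q(1+2/q)^q(\pi/\sigma)^q}{2eq\sigma}<\frac{e^2}{2\pi q}\Big(\frac\pi\sigma\Big)^{q+1}.$$
From $\sin x/x\ge1-x^2/6$ and Bernoulli's inequality,
$$(\sigma/\pi)^{q+1}\ge1-\frac{\pi^2}{6(q+1)}>\frac12.$$
Thus $(\pi\Gamma_r/(2e))^q<e^2/(3\pi)<1$.

*Sharpness.* Take a chain of $r\ge4$ integrators, sampled with a zero-order hold at unit period, with $Q=0$ and $R=1$. Measure the output of the last integrator, scaled so that $g_n=n^r$. The plant is controllable and the augmented pair is observable. Both assumptions hold, and $J=r!^2$.

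For an integer $M\ge1$, put $T=rM$ and
$$\gamma_n=\min\{1,(n-T)_+/M\}.$$
Its cost is at most $T+M$. We claim that
$$\gamma\in\mathcal K(C_2r^5/T^q),\qquad C_2=2\cdot288^2.\tag{13}$$

It suffices to check (5) for $n<m$ and $m>T$. The entries of $X=as_n+bs_m$ are $X_j=a(n-j)_+^r+b(m-j)_+^r$. By averaging, there is $0\le j<M$ such that
$$\Xi:=|X_j|+|X_{j+M}|\le\sqrt{2/M}\,\|X\|.$$
Put $t=n-j$ and $u=m-j$. Then $(u-M)^r\ge m^r(1-2/r)^r\ge m^r/16$.

If $t\le M$, then $X_{j+M}=b(u-M)^r$. If $t>M$, then
$$X_{j+M}-(1-M/t)^rX_j=b(u-M)^r(1-\varrho^r),\qquad \varrho=\frac{(t-M)u}{t(u-M)}\in(0,1),$$
and $1-\varrho^r\ge1-\varrho\ge M(m-n)/(nm)$. In both cases,
$$|b|(m-n)m^{r-1}\le16\,\Xi\max(1,n/M).\tag{14}$$
Since $\gamma_m-\gamma_n\le(m-n)/M$ and $\max(1,n/M)\le m/M$, it follows that
$$|b|(\gamma_m-\gamma_n)\le16\,\Xi\,m^{2-r}/M^2\le16r^2\,\Xi/T^r.$$

If $\gamma_n>0$, then $n>T$ and $t^r\ge n^r/16$. From $X_j=(a+b)t^r+b(u^r-t^r)$ and (14),
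$$|a+b|\,t^r\le\Xi+r|b|(m-n)m^{r-1}\le17r\,\Xi\,n/M.$$
Thus $|a+b|\gamma_n\le272r^2\,\Xi/T^r$. Adding the two bounds gives $|a\gamma_n+b\gamma_m|\le288r^2\,\Xi/T^r$, which proves (13).

Choose the least $M$ with $C_2r^5/T^q\le V$. As $V\to0$,
$$\beta(V)\le(1+o(1))(1+1/r)(C_2r^5/V)^{1/q}.$$
Since $n_y=1$, (3) is an asymptotic equality. By Theorem 1(a),
$$\liminf_{D\to0}\frac{B_D}{B^\star(V_D)}\ge\frac{q}{\sigma(1+1/r)}\big(C_2\sigma r^5\,r!^2\big)^{-1/q}.$$
As $r\to\infty$, we have $\sigma\to\pi$ and $r!^{2/q}\sim r/e$. The right side tends to $2e/\pi$. ∎

### 7.6 Proof of Theorem 3

By Lemma 1(b), $r=0$ and $\sum_{n\ge1}|g_n-c|<\infty$. Hence, uniformly in $n\le m$,
$$\|as_n+bs_m\|=\sqrt{J\big[(a+b)^2n+b^2(m-n)\big]}+O(|a|+|b|).\tag{15}$$
Put $\epsilon=JV$. Since $B_D\sim1/(4JV_D)$, it suffices to prove three statements: $\epsilon\beta(V)\to\beta_*$, $\liminf\epsilon B^\circ(V)>0.2149$, and $\beta_*\le17/72$.

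*Step 1: Passage to the limit.* Let $V\to0$, and let $\gamma=\gamma^V$ satisfy (5) at least for $a,b\in\{0,\pm1\}$. Put $\phi_V(t)=\gamma_{\lceil t/\epsilon\rceil}$. By (15),
$$|\phi_V(t)|\le\sqrt t+o(1),\qquad|\phi_V(u)-\phi_V(t)|\le\sqrt{|u-t|}+o(1).$$
A diagonal argument over rational $t$ gives a subsequence converging pointwise to a continuous $\phi$. Along it, Fatou's lemma gives
$$\int_0^\infty(1-\phi)^2\le\liminf\epsilon\sum_n(1-\gamma_n)^2.$$
For each pair $(a,b)$ for which (5) holds, the limit satisfies
$$|a\phi(t)+b\phi(u)|\le\sqrt{(a+b)^2t+b^2(u-t)}\qquad(t<u).\tag{16}$$

The left side equals $|(a+b)\phi(t)+b(\phi(u)-\phi(t))|$. So (16) for all $(a,b)$ is the constraint in (6). Applying this to near-minimizers proves $\liminf\epsilon\beta(V)\ge\beta_*$.

For $B^\circ$, choose $f$ and $a$ with $\mathcal V(f)\le V$ and $B(f,a)\le B^\circ(V)+1$. By Lemma 3, $\gamma_n=u_n(a)/a$ satisfies (5) for coefficients in $\{0,\pm1\}$. Its limit satisfies
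$$\phi(t)+\phi(u)\le\sqrt{3t+u}\qquad(t<u).\tag{17}$$

*Step 2: Every continuous $\phi$ satisfying (17) has cost above $0.2149$.* We pair each early time $t$ with a later time $u$. Let $x_1=\operatorname{arccosh}2$ and $\eta=x_1/\sqrt3=0.76034\ldots$. Let
$$\kappa=\frac{12}{20+\sqrt{16+12\eta}}=0.47976\ldots,$$
which solves $(32-\eta)\kappa^2-40\kappa+12=0$. On $[0,x_1]$ define
$$e_1=\kappa\cosh x,\qquad e_2=\frac{\kappa\sinh x}{\sqrt3},\qquad\zeta=2-e_1-e_2\ge2-3\kappa>0,$$
$$t(x)=\frac23\int_x^{x_1}\zeta e_1',\qquad u(x)=t(0)+2\int_x^{x_1}\zeta e_2'.$$
Integration and the equation for $\kappa$ give
$$t(0)=\frac{4\kappa-(5-\eta)\kappa^2}{3}=(2-3\kappa)^2=\zeta(x_1)^2.$$
Also $(3t+u)'=2\zeta\zeta'$. Hence $3t+u=\zeta^2$ throughout. By (17), the function $\psi=1-\phi$ satisfies $\psi(t(x))+\psi(u(x))\ge e_1+e_2$ for $0<x<x_1$.

The maps $t$ and $u$ are decreasing, with ranges $[0,t(0)]$ and $[t(0),u(0)]$. Since $e_1e_1'=3e_2e_2'$, we have $e_1|t'|=e_2|u'|=\frac23\zeta e_1e_1'=:w$. By Cauchy–Schwarz,
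$$\int_0^\infty\psi^2\ge\int_0^{x_1}\Big(\frac{\psi(t)^2}{e_1}+\frac{\psi(u)^2}{e_2}\Big)w\,dx\ge\int_0^{x_1}(e_1+e_2)\,w\,dx.$$
Direct integration gives
$$\int_0^{x_1}(e_1+e_2)e_1e_1'=\frac{10}3\kappa^3,\qquad\int_0^{x_1}(e_1+e_2)^2e_1e_1'=\Big(8-\frac\eta4\Big)\kappa^4.$$
Therefore
$$\int_0^\infty\psi^2\ge\frac{40}9\kappa^3-\frac{32-\eta}6\kappa^4=2\kappa^2-\frac{20}9\kappa^3=0.21494\ldots>\frac3{14}.$$
Together with Step 1, this proves the bound on $B^\circ$ and the constant $7/6$.

*Step 3: $\limsup\epsilon\beta(V)\le\beta_*$.* Take $\phi_0$ feasible in (6) with finite cost, and extend it by zero to $t\le0$. Delays and averages preserve feasibility. Hence
$$\phi(t)=\frac1\delta\int_\delta^{2\delta}\phi_0(t-v)\,dv$$
is feasible, and its cost exceeds that of $\phi_0$ by at most $2\delta$. It vanishes near zero. Its derivative $[\phi_0(t-\delta)-\phi_0(t-2\delta)]/\delta$ is bounded and square integrable. Thus $(1-\phi)^2$ has bounded variation, and $\gamma_n=\phi(n\epsilon)$ satisfies
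$$\epsilon\sum_n(1-\gamma_n)^2\to\int_0^\infty(1-\phi)^2.$$

For small $V$, both $\gamma_n$ and $s_n$ vanish when $n<n_0$. For $n_0\le n<m$, define
$$h_j=\frac cJ\cdot\begin{cases}\gamma_n/n,&0\le j<n,\\(\gamma_m-\gamma_n)/(m-n),&n\le j<m,\\0,&j\ge m.\end{cases}$$
Feasibility of $\phi$ gives $\|h\|^2\le V$, and boundedness of $\phi'$ gives $\max_j|h_j|=O(V)$. Since $\sum_{i\ge1}|g_i-c|<\infty$,
$$\langle h,s_n\rangle=\gamma_n+O(V),\qquad\langle h,s_m\rangle=\gamma_m+O(V),$$
uniformly in $n$ and $m$. By Lemma 1(c),
$$|a\gamma_n+b\gamma_m|\le(\sqrt V+C_3V)\,\|as_n+bs_m\|,$$
where $C_3$ depends only on the plant and $\phi$. Since $(\sqrt V+C_3V)^2\sim V$, we get $\limsup\epsilon\beta(V)\le\int(1-\phi)^2$. Let $\delta\to0$ and take the infimum over $\phi_0$.

*Step 4: $\beta_*\le17/72$.* Take $\phi(t)=1-e^{-\alpha t}$ with $\alpha=36/17$. Its cost is $17/72$. Put $\Lambda(x)=2(1-e^{-x})^2/x$. With $x=\alpha t$ and $x'=\alpha(u-t)$, the constraint in (6) reads
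$$\Lambda(x)+e^{-2x}\Lambda(x')\le17/18.\tag{18}$$

Let $z=\tanh(x/2)\in(0,1)$. Then $e^{-x}=(1-z)/(1+z)$ and $x\ge2z(1+z^2/3)$. Since $1/(1+z^2/3)\le1-z^2/4$,
$$\Lambda(x)\le\frac{4z-z^3}{(1+z)^2}.$$
The right side is at most $6/7$, because
$$6(1+z)^2-7(4z-z^3)=7(z-\tfrac23)^2(z+\tfrac43)+6(z-\tfrac59)^2\ge0.$$
The left side of (18) is therefore at most $[4z-z^3+\frac67(1-z)^2]/(1+z)^2$. This is at most $17/18$, because
$$119(1+z)^2-126(4z-z^3)-108(1-z)^2=14z(3z-1)^2+(95z^2-64z+11),$$
and the last quadratic has negative discriminant. ∎

### 7.7 Proof of Lemma 4

Suppose that (9) fails along a sequence $W\to\infty$. After scaling,
$$\ell z+a\gamma_n+b\gamma_m=1,\qquad\|X\|<1/\sqrt V,\qquad X=O_Wz+as_n+bs_m.$$
Pass to a subsequence on which each of the ages $n,m$ is either constant or tends to infinity. Fix $M$ larger than the constant ages, with $\gamma_i=1$ for $i\ge M$.

For $0\le j<W$, put
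$$z_j=\mathcal A^{W-1-j}z+a\,\mathbf 1\{n>j\}\mathcal A^{n-1-j}\mathcal B+b\,\mathbf 1\{m>j\}\mathcal A^{m-1-j}\mathcal B,$$
where a term with zero indicator is omitted. Then $X_j=\mathcal Cz_j$, and $z_{j-1}=\mathcal Az_j$ unless $j\in\{n,m\}$.

Let $p$ be the dimension of $\mathcal A$, and fix $j\ge M+p$. For large $W$, neither age lies in $[M,j]$. By observability, $z_j$ is then a fixed linear function of $X_j,\dots,X_{j-p+1}$, so it is bounded. Along a further subsequence, $z_j\to z_j^\infty$ for every $j\ge M$.

The limits satisfy $z_{j-1}^\infty=\mathcal Az_j^\infty$ for $j>M$, and $\sum_j|\mathcal Cz_j^\infty|^2<\infty$. By observability again, $z_j^\infty\to0$ as $j\to\infty$.

We claim that $z_M^\infty=0$. Split $\mathcal A$ into a stable part $\mathcal A_s$ and a part $\mathcal A_u$ with spectrum on the unit circle. The stable component of $z_M^\infty=\mathcal A^jz_{M+j}^\infty$ vanishes on letting $j\to\infty$. The other component $v$ satisfies $\mathcal A_u^{-j}v\to0$. Vectors with this property form an invariant subspace on which $\mathcal A_u^{-1}$ has spectral radius below one. That subspace is trivial, so $v=0$.

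Now set $a'=a$ if the age $n$ is constant and $a'=0$ otherwise, and define $b'$ likewise. A jump whose age tends to infinity has $\gamma=1$ and is counted in $\ell z_M$. Hence
$$1=\ell z_M+a'\gamma_n+b'\gamma_m.$$
The first $M$ blocks of $X$ are $O_M\mathcal Az_M+a's_n+b's_m$. Since $z_M\to0$ and $\gamma\in\mathcal K(V')$,
$$1\le o(1)+\sqrt{V'}\,\big(\|X\|+o(1)\big)\le\sqrt{V'/V}+o(1).$$
This contradicts $V'<V$. ∎

### 7.8 Proof of Theorem 4

*Properties of the observer.* On $\Sigma=\bigcup_{n\le W}\Sigma_n$, define $\varphi(O_Wz+as_n)=\ell z+a\gamma_n$. By (9), $\varphi$ is well defined and $\sqrt V$-Lipschitz. The functions
$$f^+(Y)=\inf_{X\in\Sigma}\big[\varphi(X)+\sqrt V\|Y-X\|\big],\qquad f^-(Y)=\sup_{X\in\Sigma}\big[\varphi(X)-\sqrt V\|Y-X\|\big]$$
are therefore $\sqrt V$-Lipschitz and equal to $\varphi$ on $\Sigma$.

With $\rho=\operatorname{dist}(Y,\Sigma_n)$, the infimum over $\Sigma_n$ equals
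$$\langle p_n,Y\rangle+\inf_{t\ge0}\Big[\sqrt{V(t^2+\rho^2)}-\|p_n\|t\Big]=\langle p_n,Y\rangle+\kappa_n\rho.$$
The supremum is computed in the same way. So Algorithm 1 returns $f(Y_k)$, where $f=(f^++f^-)/2$.

The Gaussian Poincaré inequality states that an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ (Boucheron et al., 2013, Section 3.7). This proves (a).

The function $f$ is odd and satisfies $f(Y+O_Wz)=f(Y)+\ell z$. With (8) at $a=0$ and the symmetry of the noise, this proves (b).

For (c), let $\xi$ be the noise in the window. By (8),
$$|\mathbb Ef(Y_k)-\ell z-a\gamma_n|\le\sqrt V\,\mathbb E\|\xi\|\le\sqrt{Vn_yW}.$$

*Choice of parameters.* The step response of KF-DOB lies in $\mathcal K(V_D)$ by Cauchy–Schwarz, and $V_D\to0$ as $D\to0$. Hence $\beta$ is finite on $(0,\infty)$. The constraints (5) are jointly convex in $(\gamma,\sqrt V)$. So $\beta$ is a convex function of $\sqrt V$, and is therefore continuous.

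Choose $V''<V'<V$ and $\gamma^0\in\mathcal K(V'')$ with cost at most $\beta(V)+\varepsilon$. For $n_1\ge n_0$, set $\gamma_n=\gamma_n^0$ if $n\le n_1$ and $\gamma_n=1$ otherwise. This does not increase the cost. By Lemma 1(c), $\gamma$ satisfies (5) with $\sqrt V$ replaced by
$$\sqrt{V''}+C_0\sup_{n>n_1}|1-\gamma_n^0|.$$
This is at most $\sqrt{V'}$ for large $n_1$. Lemma 4 then supplies $W$. ∎
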